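# Embedded Eigenfunctions of Kernel Transfer Operators: Convergence above the Noise Level, with or without Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel transfer operators reduce the spectral analysis of a Markov process to an eigenvalue problem for Gram matrices. We show that their embedded Perron–Frobenius eigenfunctions can converge even when the estimated operator interpolates the noise in the data. We consider processes with a continuous transition density on a compact space, observed through one independent transition from each of $n$ test points. Under three conditions on the kernel regression weights, there is an explicit noise level $\rho$ such that the embedded spectral projection of every eigenvalue with $|\lambda|^2>\rho$ converges at the rate $n^{-1/2}$ plus a deterministic bias. For localized, spatially homogeneous weights we determine the exact asymptotics. Outside the disc of radius $\sqrt\rho$, the computed spectrum converges to the true spectrum together with spurious eigenvalues generated by Poisson processes. If the limiting weight distribution has no atoms, the embedding removes the spurious eigenvalues. If the bias is also negligible, simple real eigenvalues and their embedded eigenfunctions obey a central limit theorem. In contrast, the corresponding Koopman eigenfunctions are inconsistent when $0<\rho<\lambda^2<1$. The results apply to unregularized Sobolev kernels on grids in tori, where $\rho<1$ does not depend on the dynamics.

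## 1 Introduction

The dominant eigenvalues and eigenfunctions of the Koopman and Perron–Frobenius operators describe the time scales and metastable sets of a stochastic system. Kernel methods estimate them from pairs of consecutive states (Williams et al., 2015; Schwantes and Pande, 2015). Klus, Schuster, and Muandet (2020) unified these methods in a reproducing kernel Hilbert space (RKHS). They also introduced the *embedded Perron–Frobenius operator*, which acts on kernel mean embeddings of densities. They asked for which systems its eigenfunctions are easier to approximate than ordinary eigenfunctions, and whether they reveal metastable sets without inverting the embedding. They also left open how accuracy depends on the kernel, the regularization, and the number of test points.

Much has since been learned about convergence. Mollenhauer and Koltai (2020) approximate the Koopman operator as a map from the RKHS to $L^2$. Kostic et al. (2023) give spectral rates for regularized low-rank estimators of reversible systems. These analyses go through the error of the estimated operator, so they require that the noise in the data be averaged out. Without regularization, kernel regression can fail to do so (Rakhlin and Zhai, 2019), and to our knowledge no spectral convergence theorem covers this case.

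In this work, we show that embedded eigenfunctions do not need a consistent operator estimate. Consider, for instance, any process with a smooth transition density on the circle, uniformly distributed test points, the periodic Laplace kernel, and no regularization. Every simple real eigenvalue with $2/3<\lambda^2<1$ is then recovered at the rate $n^{-1/2}$, together with its embedded eigenfunction. The Koopman eigenfunction computed from the same matrix is inconsistent. Our main contributions are:

1. We prove convergence of embedded spectral projections above an explicit noise level, for continuous transition densities and weights satisfying Assumption A. Neither reversibility nor invariance of the RKHS is required (Theorem 3.1).
2. For localized weights (Assumption B), we identify the limit of the entire spectrum above the noise level, including its spurious part (Theorem 3.2).
3. In the same setting, we obtain the limit law of simple real eigenvalues and their embedded eigenfunctions, and the limiting error of the Koopman eigenfunctions (Theorem 3.3).
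4. We compute the noise level for Sobolev kernels on grids and recover metastable sets from embedded eigenfunctions (Section 4).

Section 2 introduces the setting. Section 3 contains the theorems, their proofs, and a comparison with earlier work. Section 4 treats specific kernels, and Section 5 lists open problems.

## 2 Notation and Preliminaries

Throughout, $C$ denotes constants independent of $n$, and $\sigma(\cdot)$ denotes the spectrum. Eigenvalues are counted with algebraic multiplicity.

### 2.1 Transfer Operators

Let $\mathbb X$ be a compact metric space and $\mu$ a probability measure with full support. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\langle g,f\rangle=\int gf\,d\mu$ for the *bilinear* pairing. The process has a continuous transition density $p(x,y)$ with respect to $\mu$, which need not be invariant.

**Definition 2.1.** The Koopman and Perron–Frobenius operators are
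$$\mathcal Kf(x)=\int p(x,y)f(y)\,d\mu(y),\qquad \mathcal Pg(y)=\int g(x)p(x,y)\,d\mu(x).$$

They are transposes of each other, and both map $L^2(\mu)$ compactly into $C(\mathbb X)$. The conditional covariance of two observables after one step is
$$\Gamma(f,f')=\mathcal K(ff')-\mathcal Kf\,\mathcal Kf'.$$

### 2.2 Kernel Transfer Operators

Let $k$ be a continuous real positive definite kernel with RKHS $\mathbb H$, complexified when necessary. The embedding of a function $g$ is $\mathcal Eg=\int k(x,\cdot)g(x)\,d\mu(x)$.

For each $n$, fix test points $x_1,\dots,x_n$ and draw independent successors $y_i$ with densities $p(x_i,\cdot)$. Let $\varepsilon=\varepsilon_n\ge0$ be such that $G_{XX}+n\varepsilon I$ is invertible, where $G_{XX}=[k(x_i,x_j)]$. The *weights* of kernel regression are the functions
$$w_j=\sum_i\big[(G_{XX}+n\varepsilon I)^{-1}\big]_{ji}\,k(x_i,\cdot).$$

**Definition 2.2** (Klus et al., 2020). The empirical kernel Koopman operator and the empirical embedded Perron–Frobenius operator are
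$$\widehat{\mathcal K}f=\sum_jf(y_j)\,w_j,\qquad \widehat{\mathcal P}_{\mathcal E}h=\sum_j\langle h,w_j\rangle_{\mathbb H}\,k(y_j,\cdot).$$

The first operator acts on $C(\mathbb X)$, and the second is the transpose of its restriction to $\mathbb H$. Their nonzero eigenvalues are those of
$$M=[w_j(y_i)]_{ij}=G_{YX}(G_{XX}+n\varepsilon I)^{-1},\qquad G_{YX}=[k(y_i,x_j)].$$
A left eigenvector $v$ of $M$ gives the *embedded eigenfunction* $\sum_iv_i\,k(y_i,\cdot)$. With the notation of Table 1, we have $\widehat{\mathcal K}=\mathcal K_n+W\Delta$.

*Table 1: Notation.*

| Object | Definition |
|---|---|
| Synthesis | $Wv=\sum_jv_jw_j$ |
| Regression of noise-free data | $\mathcal I_nf=\sum_jf(x_j)w_j$ |
| Mean operator and its transpose | $\mathcal K_n=\mathcal I_n\mathcal K$ and $\mathcal P_n$ |
| Noise | $(\Delta f)_i=f(y_i)-\mathcal Kf(x_i)$ |
| Bias | $b_n=\lVert\mathcal K_n-\mathcal K\rVert_{L^2\to L^2}$ |

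### 2.3 Assumptions on the Weights

**Assumption A.**

- (A1) $\|\mathcal I_nf-f\|\to0$ for every $f\in C(\mathbb X)$.
- (A2) $\sum_j\|w_j\|^2\le C$.
- (A3) $\sum_j|\langle g,w_j\rangle|^2\le C\|g\|_\infty^2/n$ for every $g\in C(\mathbb X)$.

Thus regression must be consistent for noise-free data, while its variance for noisy data need only stay bounded. By (A1) and the uniform boundedness principle, the maps $\mathcal I_n\colon C(\mathbb X)\to L^2$ are uniformly bounded. Compactness of $\mathcal K$ then gives $b_n\to0$.

**Definition 2.3.** Let $T_n=[\mathbb E M_{ij}^2]_{ij}$, and let $\|\cdot\|_\infty$ denote the maximum row sum norm for matrices. The *noise level* is
$$\rho=\inf_{m\ge1}\ \limsup_{n\to\infty}\|T_n^m\|_\infty^{1/m}.$$

For exact limit laws we use a stronger assumption. Put $a_j=\int|w_j|\,d\mu$.

**Assumption B.**

- (B1) Uniformly in $y$, we have $\sum_j|w_j(y)|\le C$, $\ \sum_jw_j(y)\to1$, and $\sum_j|w_j(y)|\operatorname{dist}(x_j,y)\to0$.
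- (B2) $\max_ja_j\le C\log n/n$ and $\sum_ja_j^2\le C/n$.
- (B3) There is a measure $\Lambda$ on a bounded subset of $\mathbb R\setminus\{0\}$ such that, for every integer $m\ge2$, the measures $(\sum_jw_j^m)\mu$ converge weakly to $c_m\mu$, where $c_m=\int t^m\,d\Lambda(t)$.
- (B4) There is a constant $\kappa$ such that $n\sum_j\langle g,w_j\rangle^2f(x_j)\to\kappa\int g^2f\,d\mu$ for all continuous $f,g$.

Assumption B implies Assumption A. Set $c_1=1$. By (B1) and (B3), for every $m\ge1$ and every continuous $F$,
$$\sum_j\int F(x_j,y)\,w_j(y)^m\,d\mu(y)\to c_m\int F(y,y)\,d\mu(y).\tag{1}$$
In particular, $\sum_j(T_n)_{ij}f(x_j)-c_2\mathcal Kf(x_i)\to0$ uniformly in $i$. Hence $\rho=c_2$ under Assumption B, whatever the dynamics.

Random test points are treated by conditioning. It suffices that every subsequence has a further subsequence along which the assumptions hold almost surely.

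**Example 2.4.** On the circle $\mathbb R/\mathbb Z$, take independent uniform test points, $\varepsilon=0$, and the periodic Laplace kernel
$$k(x,y)=\sum_{\xi\in\mathbb Z}(1+\xi^2)^{-1}e^{2\pi i\xi(x-y)}.$$
Between test points, $w_j$ solves $w''=4\pi^2w$. It is therefore supported on the two gaps next to $x_j$ and equals the piecewise linear hat function up to a factor $1+o(1)$.

The largest gap is $O(\log n/n)$, and the rescaled gaps behave like independent standard exponential variables $E_1,E_2,\dots$. The law of large numbers for spacings gives Assumption B with
$$d\Lambda=2\,dt\ \text{ on }(0,1),\qquad\rho=\tfrac23,\qquad\kappa=\tfrac14\mathbb E(E_1+E_2)^2=\tfrac32.$$
If $p$ is Lipschitz, then $b_n=O_p(\log n/n)$. ▲

## 3 Embedded Eigenfunctions and Their Convergence

### 3.1 Main Results

**Theorem 3.1.** *Suppose Assumption A holds, and let $g\in C(\mathbb X)$.*

*(i) For every $r>\sqrt\rho$, the number of eigenvalues of $M$ of modulus at least $r$ is $O_p(1)$.*

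*(ii) Let $\mathcal C\subset\{|\zeta|>\sqrt\rho\}\setminus\sigma(\mathcal P)$ be compact and let $\delta>0$. Uniformly over $\zeta\in\mathcal C$ with $\operatorname{dist}(\zeta,\sigma(M))\ge\delta$,*
$$\big\|(\zeta-\widehat{\mathcal P}_{\mathcal E})^{-1}\mathcal Eg-\mathcal E(\zeta-\mathcal P_n)^{-1}g\big\|_{\mathbb H}=O_p(n^{-1/2}).$$

*(iii) Suppose the disc $|\zeta-\lambda|\le2r$ lies in $\{|\zeta|>\sqrt\rho\}$ and contains no eigenvalue of $\mathcal P$ except possibly $\lambda$. Let $\Pi$ be the spectral projection of $\mathcal P$ at $\lambda$, which is zero if $\lambda\notin\sigma(\mathcal P)$. Among the circles around $\lambda$ with radius in $[r,2r]$, choose one farthest from $\sigma(M)$. Let $\widehat\Pi$ be the spectral projection of $\widehat{\mathcal P}_{\mathcal E}$ for its interior. Then*
$$\|\widehat\Pi\mathcal Eg-\mathcal E\Pi g\|_{\mathbb H}=O_p(n^{-1/2}+b_n).$$

By (A1), $\mathbb H$ is dense in $L^2$, so $\mathcal E$ is injective. Part (iii) therefore shows that every true eigenvalue with $|\lambda|^2>\rho$ is approached by eigenvalues of $M$.

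The matrix $M$ may have further eigenvalues in this region. To describe them, let $\Lambda_l$ be the image of $\Lambda^{\otimes l}$ under multiplication of the coordinates, and put
$$\gamma_l=\int p(u_1,u_2)\,p(u_2,u_3)\cdots p(u_l,u_1)\,d\mu^{\otimes l}(u)\le\|p\|_\infty .$$
Let $\mathcal N_1,\mathcal N_2,\dots$ be independent Poisson processes with intensities $(\gamma_l/l)\Lambda_l$.

**Theorem 3.2.** *Suppose Assumption B holds. As a point process on $\{|\zeta|>\sqrt\rho\}$, the spectrum of $M$ converges in distribution to*
$$\sigma(\mathcal P)\ \cup\ \bigcup_{l\ge1}\{\zeta:\zeta^l\in\mathcal N_l\}.$$
*Suppose further that $\Lambda$ has no atoms, and fix $r>\sqrt\rho$, $\delta>0$, and $g\in C(\mathbb X)$. Then every eigenvalue of $M$ with modulus at least $r$ and distance at least $\delta$ from $\sigma(\mathcal P)$ has a spectral projection satisfying $\|\widehat\Pi\mathcal Eg\|_{\mathbb H}=O_p(n^{-1/2})$.*

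In Example 2.4, the process $\mathcal N_1$ produces spurious eigenvalues with constant intensity $2\int p(x,x)\,dx$ throughout $(\sqrt{2/3},1)$. No cutoff on the modulus separates them from the true eigenvalues, but the size of the embedded projection does.

Now let $\lambda$ be a simple real eigenvalue, with $\mathcal K\varphi=\lambda\varphi$, $\mathcal P\psi=\lambda\psi$, and $\langle\psi,\varphi\rangle=1$, where $\varphi$ and $\psi$ are real. Let $\mathcal S$ be the operator that inverts $\lambda-\mathcal K$ on $\{f:\langle\psi,f\rangle=0\}$ and annihilates $\varphi$.

Let $\widehat\lambda$ be the eigenvalue of $M$ closest to $\lambda$. Normalize its embedded eigenfunction $\widehat\nu=\sum_iv_ik(y_i,\cdot)$ and its Koopman eigenfunction $\widehat\varphi$ by
$$\sum_iv_i\varphi(y_i)=1,\qquad\langle\psi,\widehat\varphi\rangle=1.$$

**Theorem 3.3.** *Suppose Assumption B holds, $\lambda^2>\rho$, and $\Lambda_l(\{\lambda^l\})=0$ for all $l$. The last condition is automatic if $\Lambda$ has no atoms. Then $\widehat\lambda$ is real and simple with probability tending to one, and the following statements hold.*

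*(i) If $b_n=o(n^{-1/2})$, then*
$$\sqrt n\,\big(\widehat\lambda-\lambda,\ \widehat\nu-\mathcal E\psi\big)\to\big(N(\varphi),Z\big)$$
*in distribution in $\mathbb R\times\mathbb H$. Here $\langle Z,f\rangle_{\mathbb H}=N(\mathcal Sf)$, and $N$ is the centered linear Gaussian process with*
$$\mathbb EN(f)^2=\kappa\lambda^2\big\langle\psi^2,(\lambda^2-\rho\mathcal K)^{-1}\Gamma(f,f)\big\rangle .$$

*(ii) In probability,*
$$\|\widehat\varphi-\varphi\|^2\to\rho\int(\lambda^2-\rho\mathcal K)^{-1}\Gamma(\varphi,\varphi)\,d\mu .$$
*The limit is positive if $\rho>0$ and $|\lambda|<1$. If $\mu$ is invariant, it equals*
$$\frac{\rho(1-\lambda^2)}{\lambda^2-\rho}\,\|\varphi\|^2 .$$

*Table 2: Behavior under the hypotheses of Theorem 3.3(i), for $|\lambda|<1$.*

| Quantity | $\rho=0$ | $0<\rho<\lambda^2$ |
|---|---|---|
| Eigenvalue | rate $n^{-1/2}$ | rate $n^{-1/2}$ |
| Embedded eigenfunction in $\mathbb H$ | rate $n^{-1/2}$ | rate $n^{-1/2}$ |
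| Koopman eigenfunction in $L^2$ | consistent | inconsistent |

### 3.2 Determinants of Matrices with Independent Rows

The noise $W\Delta$ is not small, so we cannot use perturbation theory in operator norm. We control its determinant instead. The next bound allows arbitrary dependence within each row.

**Proposition 3.4.** *Let $\Theta$ be a complex $n\times n$ matrix with independent centered rows $\Theta_i$. Assign to each index $i$ a type $\iota(i)\in\{1,\dots,q\}$. Suppose that $\mathbb E\,\Theta_i^*\Theta_i\preceq\Sigma_{\iota(i)}$ for positive semidefinite matrices $\Sigma_1,\dots,\Sigma_q$. If the $q\times q$ matrix*
$$B_{ab}=\sum_{j:\,\iota(j)=b}(\Sigma_a)_{jj}$$
*has spectral radius less than $\tau<1$, then*
$$\mathbb E|\det(I-\Theta)|^2\le\Big(\frac e{(1-\tau)^2}\Big)^q .$$

*Proof.* Expand $\det(I-\Theta)=\sum_J(-1)^{|J|}\det\Theta[J]$ in principal minors. Each minor is linear in each of its rows, so different minors are orthogonal.

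For positive semidefinite matrices $S_i$, $i\in J$, consider the coefficient of $\prod_{i\in J}t_i$ in $\det(\sum_{i\in J}t_iS_i[J])$. This is the mixed discriminant, up to normalization. It is multilinear in the $S_i$, and it equals $|\det\Theta[J]|^2$ when $S_i=\Theta_i^*\Theta_i$. Decomposing each $S_i$ into rank-one matrices shows that it is nonnegative and monotone in each argument.

Suppose $J$ contains $m_a$ indices of type $a$. Independence and monotonicity give, in multi-index notation,
$$\mathbb E|\det\Theta[J]|^2\le m!\,[t^m]\det\Sigma_t[J],\qquad\Sigma_t=\sum_at_a\Sigma_a,$$
where $[t^m]$ extracts a coefficient. The sum of the right-hand sides over all such $J$ is $m!\,[s^mt^m]F$, where
$$F(s,t)=\det\big(I+\operatorname{diag}(s_{\iota(j)})\,\Sigma_t\big).$$
All coefficients of $F$ are nonnegative. Moreover, $F(s,t)\le\exp(t^\top Bs)$ for $s,t\ge0$, because $\det(I+S)\le e^{\operatorname{tr}S}$ for positive semidefinite $S$. Hence
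$$[s^mt^m]F\le\frac{\exp(t^\top Bs)}{s^mt^m},\qquad\text{with }0^0=1.$$

The positive vectors $\alpha=(\tau-B)^{-1}\mathbf 1$ and $\beta=(\tau-B^\top)^{-1}\mathbf 1$ satisfy $B\alpha\le\tau\alpha$ and $B^\top\beta\le\tau\beta$. Choose
$$s_a=\sqrt{\frac{m_a\alpha_a}{\tau\beta_a}},\qquad t_a=\sqrt{\frac{m_a\beta_a}{\tau\alpha_a}}.$$
Then $s_at_a=m_a/\tau$, and the inequality of arithmetic and geometric means gives
$$t^\top Bs\le\frac1{2\tau}\sum_{a,b}B_{ab}\Big(m_a\frac{\alpha_b}{\alpha_a}+m_b\frac{\beta_a}{\beta_b}\Big)\le\sum_am_a .$$
The minors with type counts $m$ thus contribute at most
$$\prod_a\tau^{m_a}\,m_a!\,(e/m_a)^{m_a}\le\prod_ae\,(m_a+1)\,\tau^{m_a}.$$
Summing over $m$ proves the claim. ∎

**Corollary 3.5.** *Suppose Assumption A holds and $z_0^2\rho<1$. Let $r_j=z(w_j+o_j)$ be deterministic continuous functions with $|z|\le z_0$ and $\sum_j\|o_j\|^2\le\eta_n$, where $\eta_n\to0$. Put $\Theta_{ij}=(\Delta r_j)_i$. For large $n$, uniformly in these functions, in $u\in\mathbb C^n$, and in $f\in C(\mathbb X)$,*
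$$\mathbb E|\det(I-\Theta)|^2\le C,\qquad\mathbb E\big|u^\top\operatorname{adj}(I-\Theta)\,\Delta f\big|^2\le C|u|^2\|f\|^2 .$$

*Proof.* Choose $m$ and $\tau<1$ with $z_0^{2m}\limsup_n\|T_n^m\|_\infty<\tau^m$. Partition $\mathbb X$ into finitely many cells on which $p(\cdot,y)$ varies by at most $\delta$, for every $y$. Let $p_a(y)$ be the supremum of $p(\cdot,y)$ over cell $a$, and let $\iota(i)$ be the cell of $x_i$.

The covariance of row $i$ is dominated by the Gram matrix of the $r_j$ in $L^2(p_{\iota(i)}\mu)$. The resulting matrix $B$ has the same nonzero eigenvalues as $|z|^2\widetilde T$, where
$$\widetilde T_{ij}=\int p_{\iota(i)}\,|w_j+o_j|^2\,d\mu .$$
By (A2), $\|T_n\|_\infty\le C$ and $\|\widetilde T-T_n\|_\infty\le C\delta+o(1)$. For a small fixed $\delta$ and large $n$, it follows that $z_0^{2m}\|\widetilde T^m\|_\infty<\tau^m$. Proposition 3.4 gives the first bound.

For the second bound, assume $|u|=\|f\|=1$. Add an index $0$ with its own type and consider
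$$\Theta'=\begin{bmatrix}0&\pm\eta\,u^\top\\ \eta\,\Delta f&\Theta\end{bmatrix},$$
where the sign is random and independent of the data. The new type matrix is $B$ bordered by entries of size $O(\eta^2)$. The spectral radius is uniformly continuous on bounded sets of matrices of fixed size. For a small fixed $\eta$, it is therefore below $(1+\tau)/2$. Now apply Proposition 3.4 to
$$\det(I-\Theta')=\det(I-\Theta)\mp\eta^2u^\top\operatorname{adj}(I-\Theta)\,\Delta f.\qquad∎$$

### 3.3 Convergence of the Embedded Resolvent

We repeatedly use the following consequence of the mean value inequality. If random analytic functions with values in a Hilbert space have locally uniformly bounded second moments, then their suprema on compact sets are $O_p(1)$.

*Proof of Theorem 3.1.* Let $\Omega=\{|\zeta|>\sqrt\rho\}\setminus\sigma(\mathcal K)$. Since $b_n\to0$, the resolvent $R=(\zeta-\mathcal K_n)^{-1}$ is bounded on $L^2$, locally uniformly in $\Omega$ and for large $n$. It preserves $C(\mathbb X)$. Define
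$$\Theta(\zeta)=\Delta RW,\qquad D_n(\zeta)=\det(I-\Theta(\zeta))=\frac{\det(\zeta-M)}{\det(\zeta-\mathbb EM)}.$$
The last equality follows from $RW=W(\zeta-\mathbb EM)^{-1}$. The nonzero eigenvalues of $\mathbb EM$ are those of $\mathcal K_n$. Where $D_n\neq0$,
$$(\zeta-\widehat{\mathcal K})^{-1}=R+RW(I-\Theta)^{-1}\Delta R.\tag{2}$$

We have $Rw_j=\zeta^{-1}(w_j+R\mathcal K_nw_j)$. By (A2), and by (A3) applied to the functions $p(x,\cdot)$,
$$\sum_j\|\mathcal K_nw_j\|^2\le Cb_n^2+C/n\to0 .$$
Thus Corollary 3.5 applies locally uniformly in $\Omega$.

Fix $r'>\sqrt\rho$ such that the circle $|\zeta|=r'$ avoids $\sigma(\mathcal K)$. Let $\lambda_{n,i}$ be the eigenvalues of $\mathcal K_n$ outside this circle. They converge to the finitely many eigenvalues of $\mathcal K$ there. The function
$$Q_n(\zeta)=D_n(\zeta)\prod_i(1-\lambda_{n,i}/\zeta)\tag{3}$$
is analytic for $|\zeta|\ge r'$ and equals $1$ at infinity. Its zeros are the eigenvalues of $M$ in this region. By the maximum principle, $\sup|Q_n|=O_p(1)$. Taking $r'<r$ and applying Jensen's formula proves (i).

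For (ii), take $r'$ such that $\mathcal C\subset\{|\zeta|>r'\}$. The analytic functions on this domain that are bounded by a given constant and equal $1$ at infinity form a compact family. By Hurwitz's theorem, they are uniformly bounded below at the points of $\mathcal C$ whose distance from their zeros is at least $\delta$. Hence $1/D_n=O_p(1)$, uniformly over the points considered in (ii).

Let $E_n(\zeta)\in\mathbb H$ be the difference in (ii), and let $(e_m)$ be a real orthonormal basis of $\mathbb H$. By (2), the coordinates of $D_nE_n$ are
$$u^\top\operatorname{adj}(I-\Theta)\,\Delta Re_m,\qquad u_j=\langle R^\top g,w_j\rangle .$$
Since $\mathcal P_nh(y)=\langle h,\mathcal I_np(\cdot,y)\rangle$, the maps $\mathcal P_n\colon L^2\to C(\mathbb X)$ are uniformly bounded. The identity $\zeta R^\top g=g+\mathcal P_nR^\top g$ then gives $\|R^\top g\|_\infty\le C$. By (A3), $|u|^2\le C/n$. Corollary 3.5 yields
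$$\mathbb E\|D_nE_n\|_{\mathbb H}^2\le\frac Cn\sum_m\|e_m\|^2=\frac Cn\int k(x,x)\,d\mu(x).$$
As $D_nE_n$ is analytic, its supremum on $\mathcal C$ is $O_p(n^{-1/2})$. This proves (ii).

For (iii), part (i) shows that the reciprocal distance from the chosen circle to $\sigma(M)$ is $O_p(1)$. Integrate (ii) over this circle. Replacing $\mathcal P_n$ by $\mathcal P$ changes the resolvent by $O(b_n)$. ∎

### 3.4 Spurious Eigenvalues

From now on, Assumption B is in force. Corollary 3.5 reduces limit theorems to computations with fixed powers of matrices, which we organize by graphs. A *sink* is a vertex without outgoing edges. A graph *branches* if some vertex has edges to two different vertices.

Fix a finite directed multigraph with $s$ sinks. Mark $b$ vertices that have outgoing but no incoming edges as *external*, and attach to each an independent point with law $\mu$. Label the other vertices injectively by indices, and attach $y_i$ to the vertex labelled $i$. An edge from a vertex with point $y$ to the vertex labelled $j$ has weight $\bar w_j(y)$, where $\bar w_j=|w_j|+a_j$.

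**Lemma 3.6.** *The expected product of the edge weights, summed over all labellings, is $O(n^{s-b}\log^Cn)$. If the graph branches, it is $O(n^{s-b-1}\log^Cn)$.*

*Proof.* Suppose there are $h$ labelled vertices. The expectation factorizes over the $h-s+b$ vertices that have outgoing edges. Each factor is at most $C\max_j\int\bar w_j\,d\mu\le C\log n/n$. There are at most $n^h$ labellings, which gives the first bound.

If a vertex points to two vertices labelled $j$ and $j'$, bound its factor by $C\int\bar w_j\bar w_{j'}\,d\mu$ instead. By (B1), the sum of this quantity over $j$ and $j'$ is bounded. Only $h-2$ free labels and $h-s+b-1$ other factors remain, which gives the second bound. ∎

*Proof of Theorem 3.2.* For a directed cycle through $l$ distinct indices, take the product of the entries of $M$ along the cycle. Let $S_{l,m}$ be the sum of the $m$th powers of these products. A closed walk that does not branch runs repeatedly around one cycle. Lemma 3.6 therefore gives, for fixed $h$,
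$$\operatorname{tr}M^h=\sum_{lm=h}l\,S_{l,m}+o_p(1).$$

Consider a joint moment of the $S_{l,m}$. Two cycles that meet without coinciding form a branching graph without sinks, so their contribution vanishes in the limit. Only configurations of equal or disjoint cycles remain.

After taking expectations, we may drop the requirement that the labels be distinct. Indeed, each vertex carries a factor $O(\log n/n)$, and a coincidence of labels removes one summation. By (1), applied once for each edge, a cycle of length $l$ traversed $m$ times in total then contributes $(\gamma_l/l)c_m^l$ in the limit. The same argument gives $\operatorname{tr}(\mathbb EM)^l\to\gamma_l$.

By the moment formula for Poisson integrals, the limiting moments are those of
$$S_{l,1}^\infty=\frac{\gamma_l}l+U_l,\qquad S_{l,m}^\infty=\sum_{t\in\mathcal N_l}t^m\quad(m\ge2),$$
where $U_l$ is the compensated sum of the points of $\mathcal N_l$. These variables have exponential moments, so the $S_{l,m}$ converge jointly in distribution.

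Expanding $\log D_n(1/z)$ in traces now shows that the Taylor coefficients of $D_n(1/z)$ converge jointly to those of
$$D(z)=\prod_{l\ge1}\Big(e^{-z^lU_l}\prod_{t\in\mathcal N_l}(1-z^lt)\,e^{z^lt}\Big).$$
We have
$$\mathbb EU_l^2=\mathbb E\sum_{t\in\mathcal N_l}t^2=\gamma_l\rho^l/l .$$
Hence the product converges almost surely, locally uniformly for $|z|^2\rho<1$. Its zeros are those of the factors $1-z^lt$.

The functions $Q_n$ in (3) are tight. They therefore converge in distribution to $D(1/\zeta)\prod_i(1-\lambda_i/\zeta)$, where the $\lambda_i$ are the eigenvalues of $\mathcal K$ of modulus greater than $r'$. Hurwitz's theorem gives the first claim.

If $\Lambda$ has no atoms, the additional limit points are almost surely simple and distinct from $\sigma(\mathcal P)$. Each eigenvalue in the second claim is thus separated from the rest of $\sigma(M)$ by a distance whose reciprocal is $O_p(1)$. Integrate Theorem 3.1(ii) over a small circle around it. The resolvent of $\mathcal P_n$ is analytic inside this circle and contributes nothing. ∎

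### 3.5 Eigenvalues and Eigenfunctions

**Lemma 3.7.** *Let $z_n\to z$ be real. Let $r_j$ be deterministic real continuous functions with $\|r_j-z_nw_j\|_\infty\le Ca_j$, and put $\Theta_{ij}=(\Delta r_j)_i$. Let $f_n\to f$ and $g_n\to g$ uniformly be real and continuous. For $m\ge0$, define*
$$Z_m=\sqrt n\,\langle g_n,W\Theta^m\Delta f_n\rangle,\qquad V_m=\sum_j(\Theta^m\Delta f_n)_j\,r_j .$$

*(i) The $Z_m$ converge jointly to independent centered Gaussian variables with variances $\kappa(\rho z^2)^m\langle g^2,\mathcal K^m\Gamma(f,f)\rangle$.*

*(ii) In probability, $\langle V_m,V_{m'}\rangle\to\delta_{mm'}(\rho z^2)^{m+1}\int\mathcal K^m\Gamma(f,f)\,d\mu$.*

*Proof.* (i) The variable $Z_m$ is a sum over paths $i_0,\dots,i_m$ of
$$\sqrt n\,\langle g_n,w_{i_0}\rangle\,\Theta_{i_0i_1}\cdots\Theta_{i_{m-1}i_m}(\Delta f_n)_{i_m}.$$
Here $|\Theta_{ij}|\le C\bar w_j(y_i)$, and the first factor is $O(n^{-1/2}\log n)$.

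A moment of order $h$ involves $h$ paths. A vertex visited only once contributes a single centered factor, so the expectation vanishes. Otherwise, every sink is the end of at least two paths, so $s\le h/2$. By Lemma 3.6, only graphs with $s=h/2$ that do not branch survive in the limit.

In such a graph, every path ends in a sink, and every sink is the end of exactly two paths. Each vertex has a unique forward orbit. Thus the paths do not intersect themselves, and paths with different ends are disjoint. Since every vertex is visited twice, the two paths ending in the same sink coincide. The limiting moments therefore obey Wick's formula, and paths of different lengths are uncorrelated.

A pair of coinciding paths contributes
$$n\sum\langle g_n,w_{i_0}\rangle^2\,\mathbb E\Theta_{i_0i_1}^2\cdots\mathbb E\Theta_{i_{m-1}i_m}^2\,\Gamma(f_n,f_n)(x_{i_m}).$$
As before, distinctness of the labels can be dropped. We have $\mathbb E\Theta_{ij}^2=z_n^2(T_n)_{ij}+O(a_j^2)$. Now (1) and (B4) give the stated variance.

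(ii) Represent the integration variable in $\langle V_m,V_{m'}\rangle$ by an external vertex from which two paths start. The first moment has $b=1$ and $s\le1$. The second moment has $b=2$ and $s\le2$.

By Lemma 3.6, only graphs with $s=b$ that do not branch survive. In these graphs, the two paths from each external vertex coincide, and paths from different external vertices are disjoint. By (1), the first moment converges to the stated limit and the second moment to its square. ∎

*Proof of Theorem 3.3.* **Deflation.** Let $\lambda_n$ be the eigenvalue of $\mathcal K_n$ near $\lambda$, with right and left eigenfunctions $\varphi_n$ and $\psi_n$. Normalize them by $\langle\psi_n,\varphi\rangle=\langle\psi_n,\varphi_n\rangle=1$. By ordinary perturbation theory, they differ from $\lambda,\varphi,\psi$ by $O(b_n)$, with the functions measured in $L^2$. The eigenvalue equations and (B1) show that the functions also converge uniformly.

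Subtract the rank-one operator $\lambda_n\varphi_n\langle\psi_n,\cdot\rangle$ from $\mathcal K_n$ and $\widehat{\mathcal K}$, and call the results $\mathcal K_n^\circ$ and $\widehat{\mathcal K}^\circ$. Define $R^\circ$, $\Theta^\circ$, and $D_n^\circ$ as in Section 3.3. Locally uniformly on $\Omega\cup\{\lambda\}$, the operator $R^\circ$ is bounded on $L^2$ and on $C(\mathbb X)$, and
$$\|R^\circ w_j-w_j/\zeta\|_\infty\le Ca_j .$$
Thus Corollary 3.5 applies there. Put
$$N_n(\zeta,f)=\sqrt n\,\big\langle\psi_n,W(I-\Theta^\circ(\zeta))^{-1}\Delta f\big\rangle .$$
Then
$$\mathbb E|D_n^\circ(\zeta)N_n(\zeta,f)|^2\le C\|f\|^2.\tag{4}$$
The analogue of (2) reads
$$\big\langle\psi_n,(\zeta-\widehat{\mathcal K}^\circ)^{-1}f\big\rangle=\zeta^{-1}\big[\langle\psi_n,f\rangle+n^{-1/2}N_n(\zeta,R^\circ f)\big].\tag{5}$$
Since $R^\circ\varphi_n=\varphi_n/\zeta$, the determinant formula for rank-one perturbations gives
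$$\Big(1-\frac{\lambda_n}\zeta\Big)D_n=D_n^\circ\Big[1-\frac{\lambda_n}\zeta-\frac{\lambda_n}{\zeta^2\sqrt n}N_n(\zeta,\varphi_n)\Big].\tag{6}$$

**Locating the eigenvalue.** By (4) and (6), $D_n^\circ-D_n\to0$ in probability on a small circle around $\lambda$. Cauchy's formula shows that $D_n^\circ$ converges in distribution to $D(1/\zeta)$ near $\lambda$. The condition $\Lambda_l(\{\lambda^l\})=0$ implies that $D(1/\lambda)\ne0$ almost surely.

Consequently, with probability arbitrarily close to one, $1/D_n^\circ$ and $N_n(\cdot,\varphi_n)$ are bounded by a constant on a sufficiently small fixed disc around $\lambda$. By (6) and Rouché's theorem, this disc contains exactly one eigenvalue $\widehat\lambda$ of $M$. It is real because $M$ is real, and
$$\widehat\lambda-\lambda_n=n^{-1/2}N_n(\lambda_n,\varphi_n)+O_p(n^{-1}).\tag{7}$$

The functional $\ell(f)=\lambda_n\langle\psi_n,(\widehat\lambda-\widehat{\mathcal K}^\circ)^{-1}f\rangle$ satisfies $\ell(\varphi_n)=1$ and $\ell\widehat{\mathcal K}=\widehat\lambda\ell$. It is therefore of the form $\sum_iv_if(y_i)$ for a left eigenvector $v$ of $M$. By (5) and (7),
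$$\ell(f)=\langle\psi_n,f\rangle+n^{-1/2}N_n(\lambda_n,\mathcal S_nf)+O_p(n^{-1}),\tag{8}$$
where $\mathcal S_nf=R^\circ(\lambda_n)\big(f-\langle\psi_n,f\rangle\varphi_n\big)$. These operators converge to $\mathcal S$ in norm.

Summing (4) over the basis $(e_m)$ shows that the remainder in (8) is $O_p(n^{-1})$ in the norm of $\mathbb H$ as well. Since $\mathcal S_n\varphi\to0$, we have $\ell(\varphi)=1+o_p(n^{-1/2})$. Passing to the normalization in the theorem thus does not affect the limit.

**Summing the series.** Fix $t_0>1$ with $t_0^2\rho<\lambda^2$, and write $\Theta=\Theta^\circ(\lambda_n)$. For $|t|<t_0$, set
$$d_n(t)=\det(I-t\Theta),\qquad F_n(t)=\sqrt n\,\big\langle\psi_n,W(I-t\Theta)^{-1}\Delta f\big\rangle .$$
By Corollary 3.5, $d_n$ and $d_nF_n$ are tight sequences of analytic functions. By Lemma 3.7(i) with $z=1/\lambda$, the Taylor coefficients of $F_n$ converge to those of a Gaussian series $F$. This series converges for $|t|<t_0$.

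Any joint subsequential limit $(d,G)$ of $(d_n,d_nF_n)$ satisfies $G=dF$, by comparison of coefficients. Since $1/d_n(1)=O_p(1)$, we have $d(1)\ne0$ almost surely. Hence $N_n(\lambda_n,f)=F_n(1)$ converges in distribution to $F(1)$. The variance of $F(1)$ is
$$\kappa\sum_{m\ge0}(\rho/\lambda^2)^m\big\langle\psi^2,\mathcal K^m\Gamma(f,f)\big\rangle=\mathbb EN(f)^2.$$

Linearity gives joint convergence for finitely many $f$. The bound (4) and $\sum_m\|e_m\|^2<\infty$ give tightness in $\mathbb H$. Part (i) now follows from (7), (8), and $b_n=o(n^{-1/2})$.

**The Koopman eigenfunction.** A right eigenfunction for $\widehat\lambda$ is
$$\lambda_n(\widehat\lambda-\widehat{\mathcal K}^\circ)^{-1}\varphi_n=\frac{\lambda_n}{\widehat\lambda}\big(\varphi_n+Y_n(\widehat\lambda)\big),\qquad Y_n=R^\circ W(I-\Theta^\circ)^{-1}\Delta\varphi_n .$$
Apply Corollary 3.5 with $u_j=R^\circ w_j(y)$ and integrate over $y$. This gives $\mathbb E\|D_n^\circ Y_n\|^2\le C$. It follows that $Y_n(\widehat\lambda)=Y_n(\lambda_n)+O_p(n^{-1/2})$ in $L^2$. The displayed eigenfunction has norm $O_p(1)$ and pairs to $1$ with $\psi_n$, so it equals $(1+o_p(1))\widehat\varphi$.

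Let $V(t)=R^\circ(\lambda_n)W(I-t\Theta)^{-1}\Delta\varphi_n$. Repeat the summation argument with $\langle V(t),V(t)\rangle$ in place of $F_n$ and $d_n^2$ in place of $d_n$. Lemma 3.7(ii) gives
$$\|Y_n(\lambda_n)\|^2\to\sum_{m\ge0}(\rho/\lambda^2)^{m+1}\int\mathcal K^m\Gamma(\varphi,\varphi)\,d\mu ,$$
which is the limit in (ii). If $\mu$ is invariant, each integral equals $(1-\lambda^2)\|\varphi\|^2$.

Finally, suppose $\rho>0$ and the limit is zero. Then $\Gamma(\varphi,\varphi)=0$, so $\varphi(y)=\lambda\varphi(x)$ whenever $p(x,y)>0$. By continuity of $p$, the function $\varphi$ is locally constant. Its range is thus a finite set that is closed under multiplication by $\lambda\neq0$. This forces $|\lambda|=1$. ∎

The radius $\sqrt\rho$ in Theorem 3.1 cannot be lowered in general.

**Proposition 3.8.** *Suppose Assumption B holds with $\rho>0$, and let $p\equiv1$. Then parts (i) and (ii) of Theorem 3.1 cannot both hold with $\sqrt\rho$ replaced by a smaller number.*

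*Proof.* Take nonzero real $f\in\mathbb H$ and $g\in C(\mathbb X)$ with mean zero. Since $\mathcal K_nf=0$, pairing the difference in Theorem 3.1(ii) with $\sqrt n f$ gives
$$F_n(\zeta)=\sqrt n\sum_{m\ge0}\zeta^{-m-2}\big\langle g,\widehat{\mathcal K}^{m+1}f\big\rangle$$
near infinity. Expand $\widehat{\mathcal K}=\mathcal K_n+W\Delta$. Every word containing the rank-one operator $\mathcal K_n$ factorizes. By Lemma 3.7(i), its first factor is $o_p(1)$, its last is $O_p(n^{-1/2})$, and the others are $O_p(1)$.

The coefficients of $F_n$ therefore converge to independent Gaussian variables with variances $\kappa\rho^m\|g\|^2\|f\|^2$. Here $\kappa\ge1$ by (B1), (B4), and the Cauchy–Schwarz inequality. The limiting series almost surely has $|\zeta|=\sqrt\rho$ as its natural boundary (Kahane, 1985, Chapter 4).

Suppose (i) and (ii) held for a smaller radius. Then there would be constants $L$ and $r<\sqrt\rho$ such that the following holds with probability at least $1/2$. The function $F_n$ is bounded by $L$ on some circle of radius in $[r/2,r]$, and it has at most $L$ poles outside this circle. These poles $\zeta_i$ are bounded by (B1). By the maximum principle, $F_n\prod_i(1-\zeta_i/\zeta)$ is analytic and uniformly bounded for $|\zeta|>r$.

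By Montel's theorem, this property is preserved under limits of coefficients. The Gaussian series would then continue meromorphically across its natural boundary with probability at least $1/2$, a contradiction. ∎

### 3.6 Relationships with Other Results

**Transfer operators.** Korda and Mezić (2018) prove weak subsequential convergence of eigenfunctions for extended dynamic mode decomposition. There, the number of samples tends to infinity before the dictionary grows, so the sampling noise disappears first. Herwig et al. (2025) and Boullé et al. (2025) detect spurious eigenvalues by residuals. Theorem 3.2 concerns spurious eigenvalues caused by sampling, and it gives their limiting distribution.

**Random matrices.** The strategy of proving tightness of the characteristic polynomial and then identifying its coefficients is due to Bordenave, Chafaï, and García-Zelada (2022). Coste (2023) found the Poisson product limit for sparse matrices, and Hachem and Louvaris (2025) treated variance profiles. These works assume independent entries. In our matrix, all entries of row $i$ are functions of the single point $y_i$. Proposition 3.4 handles this dependence using classical properties of mixed discriminants (Bapat, 1989).

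Accurate outlying eigenvalues with imperfect eigenvectors also occur in sparse matrix completion (Bordenave, Coste, and Nadakuditi, 2023). Chen, Cheng, and Fan (2021) study linear functionals of eigenvectors of asymmetrically perturbed low-rank matrices.

**Statistics.** Bounded but nonvanishing regression variance is called tempered overfitting by Mallinar et al. (2022). Averages of an inconsistent regression estimate can still converge at the parametric rate, as is known for matching estimators (Abadie and Imbens, 2006). An eigenvalue problem iterates the regression indefinitely, and this produces the condition $|\lambda|^2>\rho$.

## 4 Examples

### 4.1 Sobolev Kernels on Grids

Let $\mathbb X=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure. Take the regular grid with $n=L^d$ points and the Matérn-type kernel
$$k(x,y)=\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^{-s}e^{2\pi i\xi\cdot(x-y)},\qquad s>d/2 .$$

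**Proposition 4.1.** *Suppose $\varepsilon L^{2s}\to\theta\in[0,\infty)$, which includes $\varepsilon=0$. Then Assumption B holds with $\kappa=1$ and*
$$\rho=\int_{[0,1]^d}\frac{\sum_{m\in\mathbb Z^d}|u+m|^{-4s}}{\big(\theta+\sum_{m\in\mathbb Z^d}|u+m|^{-2s}\big)^2}\,du<1 .$$
*For $d\ge2$, the measure $\Lambda$ has no atoms. If the functions $p(\cdot,y)$ are uniformly bounded in the Hölder space $C^\alpha$, with $0<\alpha<s$, then $b_n=O(n^{-\alpha/d})$.*

*Proof.* Put $A(u)=(L^{-2}+|u|^2)^s$ and
$$h_L(u)=\frac{A(u)^{-1}}{\varepsilon L^{2s}+\sum_mA(u+m)^{-1}}.$$
Let $\chi_L$ be the inverse Fourier transform of $h_L$. Diagonalizing $G_{XX}$ and applying Poisson summation gives
$$w_j(y)=\sum_{m\in\mathbb Z^d}\chi_L\big(L(y-x_j+m)\big).$$

Near the cell $[-\frac12,\frac12]^d$, we can write $h_L=1/(1+AH)$, where $H\ge0$ has uniformly bounded derivatives. On the other cells,
$$h_L(u+m)=h_L(u)\,A(u)/A(u+m).$$
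On the central cell, the derivatives of $A$ of order at most $d$ are bounded. Those of order $d+1$ are $O(1+|u|^{2s-d-1})$, which is integrable. All derivatives of $h_L$ up to order $d+1$ are therefore bounded in $L^1(\mathbb R^d)$, and
$$|\chi_L(x)|\le C(1+|x|)^{-d-1}.$$

Moreover, $h_L$ converges in $L^1$ to
$$h(u)=|u|^{-2s}\beta(u),\qquad\beta(u)=\Big(\theta+\sum_m|u+m|^{-2s}\Big)^{-1}.$$
Thus $\chi_L$ converges uniformly to the inverse Fourier transform $\chi$ of $h$. We also have $h_L(0)\to1$ and $\sum_{m\ne0}h_L(m)\to0$, so $\sum_jw_j\to1$ uniformly.

These facts give (B1), (B2), and (B4) with $\kappa=1$. The function $\sum_jw_j^m$ is bounded and $1/L$-periodic, and its mean tends to $\int\chi^m$. This gives (B3), where $\Lambda$ is the image of Lebesgue measure under $\chi$, restricted to $\mathbb R\setminus\{0\}$. Plancherel's theorem yields the formula for $\rho$. It is less than $1$ because the numbers $h(u+m)$ are positive for almost every $u$ and sum to at most $1$.

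To exclude atoms, write $|u|^{-2s}$ as a constant multiple of $\int_0^\infty t^{s-1}e^{-t|u|^2}dt$, and split the integral at $t=1$. The range $t>1$ gives a bounded part of $h$ with Gaussian decay, whose transform is entire. By the derivative bounds above, the periodic function $\beta$ has summable Fourier coefficients. The range $t<1$ therefore gives a sum, with summable coefficients, of lattice translates of
$$\int_0^1t^{s-1-d/2}e^{-\pi^2|x|^2/t}\,dt .$$
Hence $\chi$ is real analytic on $\mathbb R^d\setminus\mathbb Z^d$, which is connected for $d\ge2$. Since $\chi$ vanishes at infinity, its nonzero level sets have measure zero.

For the bias, let $f\in\mathbb H$ and $e=\mathcal I_nf-f$. Kernel regression satisfies $\|e\|_{\mathbb H}\le\|f\|_{\mathbb H}$ and $\frac1n\sum_j|e(x_j)|^2\le\varepsilon\|f\|_{\mathbb H}^2$. Grouping the Fourier coefficients of $e$ modulo $L$ and applying the Cauchy–Schwarz inequality gives
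$$\|e\|^2\le\frac2n\sum_j|e(x_j)|^2+CL^{-2s}\|e\|_{\mathbb H}^2\le CL^{-2s}\|f\|_{\mathbb H}^2 .$$
A smooth frequency cutoff at $L$ splits a function in the unit ball of $C^\alpha$ into two parts. One has supremum norm $O(L^{-\alpha})$, and the other has $\mathbb H$-norm $O(L^{s-\alpha})$. Since $\mathcal K$ maps $L^2$ boundedly into $C^\alpha$, we obtain $b_n=O(L^{-\alpha})$. ∎

The central limit theorem thus applies when $d\ge2$ and $d/2<\alpha<s$. For $d=1$ and the same range of $\alpha$, the condition on $\Lambda_l$ excludes at most countably many values of $\lambda$.

**Remark 4.2.** For $\theta=0$, dominated convergence gives $\rho\to0$ as $s\downarrow d/2$ and $\rho\to1$ as $s\to\infty$. Every nonzero eigenvalue is therefore recovered without regularization by a sufficiently rough kernel. For very smooth kernels, the guarantee covers only eigenvalues near the unit circle. For fixed $s$, we have $\rho\to0$ as $\theta\to\infty$.

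### 4.2 Metastable Sets

A pair of metastable sets is commonly defined by the sign of a dominant eigenfunction $\psi$. This sign can be recovered by embedding the computed eigenvector with a narrow kernel. Let $J_\eta$ be the periodized Gaussian density of width $\eta$.

**Corollary 4.3.** *In the setting of Proposition 4.1, let $\lambda$ be a simple real eigenvalue with $\lambda^2>\rho$ and $\Lambda_l(\{\lambda^l\})=0$ for all $l$. If $\eta\to0$ and $n\eta^d\to\infty$, then*
$$\widehat\psi=\sum_iv_iJ_\eta(\cdot-y_i)\to\psi\quad\text{in }L^2,\text{ in probability}.$$
*If $\mu(\{\psi=0\})=0$, the measure of the set where $\widehat\psi$ and $\psi$ have different signs tends to zero in probability.*

*Proof.* Apply (4) and (5) to the functions $J_\eta*f_m$, where $(f_m)$ is an orthonormal basis of $L^2$. Their squared norms sum to $\|J_\eta\|^2=O(\eta^{-d})$. Hence
$$\widehat\psi=(1+o_p(1))\,J_\eta*\psi_n+O_p\big((n\eta^d)^{-1/2}\big)$$
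in $L^2$. Since $J_\eta*\psi_n\to\psi$, both claims follow. ∎

No embedding has to be inverted, and $p$ only needs to be continuous.

### 4.3 Universal Kernels and Random Test Points

Let $\mathbb H$ be dense in $C(\mathbb X)$, and let the $x_i$ be independent with law $\mu$. Suppose that $\varepsilon\to0$ and $n\varepsilon/\log n\to\infty$. With probability tending to one, the covariance operator and its empirical estimate then satisfy $\mathcal C_{XX}+\varepsilon\preceq2(\widehat{\mathcal C}_{XX}+\varepsilon)$ (Rudi et al., 2015).

Since $w_j=\frac1n(\widehat{\mathcal C}_{XX}+\varepsilon)^{-1}k(x_j,\cdot)$, this inequality gives
$$\|Wv\|^2\le\frac{2|v|^2}n,\qquad\sum_j\|w_j\|^2\le\frac{2\|k\|_\infty}{n\varepsilon},\qquad\|\mathcal I_nf-f\|^2\le2\varepsilon\|f\|_{\mathbb H}^2 .$$
These bounds imply Assumption A with $\rho=0$. Theorem 3.1 thus applies to every nonzero eigenvalue. The random part of the error is $O_p(n^{-1/2})$, with no factor involving $1/\varepsilon$.

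## 5 Conclusion

For processes with a continuous transition density on a compact space, and weights satisfying Assumption A, embedded spectral projections converge above an explicit noise level. For localized weights with $\rho>0$, embedded eigenfunctions are strictly easier to approximate than Koopman eigenfunctions: the same Gram matrix problem can give the former at the parametric rate while the latter are inconsistent. In the examples above, the embedding also identifies spurious eigenvalues and yields metastable sets directly.

Several problems remain open. We have not described the spectrum inside the disc of radius $\sqrt\rho$. For unregularized kernels with random test points, we verified the assumptions only on the circle. Finally, the proofs use independent successors and do not cover data from a single trajectory.
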